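# Convergence or cycling: the critical constant of synchronal and cyclic algorithms for strict pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the variational inequality $\langle(\gamma f-\mu G)x^*,x-x^*\rangle\le0$, $x\in\bigcap_{i=1}^NF(T_i)$, for $k$-strict pseudo-contractions $T_i$. We combine the hybrid steepest descent step with any explicit iteration rule that has constant coefficients, finite memory, a convergent linear part and nonnegative weights, each mapping having positive total weight. Every such algorithm has a critical value of $k$. Below it, a finite matrix inequality gives a quadratic Lyapunov function, and the algorithm converges strongly in every Hilbert space. Above it, some family in a Euclidean space has an attracting periodic orbit that is not a solution. This holds for a fixed number of mappings, where the critical value is computable for rational coefficients. It also holds for cyclic use of arbitrarily many mappings, where one matrix inequality determines it. The behaviour at the critical value itself is not decided.

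## 1. Introduction

Throughout, $H$ is a real Hilbert space. Following Browder and Petryshyn [1], we call $T:H\to H$ a $k$-strict pseudo-contraction if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2,\qquad x,y\in H. \tag{1.1}$$
We allow every real $k<1$. The case $k=0$ gives the nonexpansive mappings, and $k<0$ gives the averaged ones.

Let $T_1,\dots,T_N$ satisfy (1.1), and assume that their set $F=\bigcap_iF(T_i)$ of common fixed points is nonempty. Let $G$ be Lipschitzian and $\eta$-strongly monotone, and let $f$ be a contraction with coefficient $\beta_0$. Let $\mu>0$ and $\gamma\ge0$ satisfy $\gamma\beta_0<\mu\eta$. Then exactly one $x^*\in F$ satisfies
$$\langle(\gamma f-\mu G)x^*,x-x^*\rangle\le0,\qquad x\in F. \tag{1.2}$$

For one nonexpansive mapping, Tian [4] unified the methods of Yamada [2] and of Marino and Xu [3] in the iteration
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_n\mu G)Tx_n. \tag{1.3}$$
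Tian and Di [5] treated (1.2) by replacing $T$ in (1.3) with the operators of López Acedo and Xu [6]. With a constant parameter $\beta$, these are
$$\beta I+(1-\beta)\sum_{i=1}^N\lambda_iT_i\quad\text{(synchronal)},\qquad \beta I+(1-\beta)T_{[n+1]}\quad\text{(cyclic)}. \tag{1.4}$$
Here $\lambda_i>0$, $\sum_i\lambda_i=1$, and $[n]\in\{1,\dots,N\}$ is $n$ modulo $N$. Both algorithms converge to $x^*$ when $k<\beta<1$.

Many other operators have been used in place of (1.4), with several stages, nested averages or inertia. Each comes with its own sufficient condition. We ask for which $k$ a given algorithm really converges, and what goes wrong when it does not.

We write a *rule* in the form of a general linear method [7]. It acts on a state $X\in H^r$ and makes $s$ evaluations of $m$ mappings:
$$y=CX-Ag,\qquad g_j=y_j-T_{\iota(j)}y_j\quad(1\le j\le s),\qquad W[T_1,\dots,T_m]X=VX-Eg. \tag{1.5}$$
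Here $V,E,C,A$ are real matrices, $A$ is strictly lower triangular, and $\iota(j)\in\{1,\dots,m\}$. We always assume the following.

**(R1)** $V\mathbf 1=\mathbf 1$, $C\mathbf 1=\mathbf 1$, and $V^n\to\mathbf 1\pi^{\mathsf T}$ for some $\pi\in\mathbb R^r$.

**(R2)** The *weights* $b=E^{\mathsf T}\pi$ are nonnegative, and $\sum_{\iota(j)=i}b_j>0$ for each $i$.

Condition (R1) says that the rule commutes with translations and that its components converge to a common limit when all $T_i=I$. Both conditions hold for every operator built from $I,T_1,\dots,T_m$ by compositions and convex combinations in which each $T_i$ occurs. They also hold for inertial versions of these operators, with inertia in $[0,1)$, and for the extragradient step.

Fix $d\in\mathbb R^r$ with $\theta=\pi^{\mathsf T}d>0$. We consider
$$X_{n+1}=W_nX_n+d\,u_n,\qquad u_n=\alpha_n\big(\gamma f(x_n)-\mu Gw_n\big), \tag{1.6}$$
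where $x_n$ and $w_n$ are the first components of $X_n$ and $W_nX_n$. For $r=1$ and $d=1$, this has the form (1.3). There are two ways to supply the mappings.

- In the *synchronal algorithm*, $N=m$ and $W_n=W[T_1,\dots,T_N]$ for all $n$.
- In the *cyclic algorithm*, $N$ is arbitrary and $W_n=W[T_{[mn+1]},\dots,T_{[mn+m]}]$.

In this paper we attach two numbers $k_c\le k_s$ to each rule, defined by linear matrix inequalities. The synchronal algorithm converges for all families when $k<k_s$. When $k>k_s$, it has an attracting cycle for some family in a Euclidean space (Theorem 3.1). The number $k_c$ plays the same role for the cyclic algorithm (Theorem 4.1). Thus, apart from one value of $k$, every true convergence theorem for these algorithms follows from a finite nonnegative combination of the inequalities (1.1), and every false one is refuted by a finite cycle.

Matrix inequalities have been used to analyse algorithms in [8, 9]. Upadhyaya, Banert, Taylor and Giselsson [10] characterized the existence of a quadratic Lyapunov inequality of a prescribed form. This leaves open whether an algorithm without one diverges. Goujaud, Dieuleveut and Taylor [11] searched for cycles numerically and asked whether worst-case divergence always produces a cycle. Their question concerns classes of functions. Theorem 3.1 answers its counterpart for the class (1.1), away from the critical value; our mappings need not be gradient steps.

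The closest converse theorem is due to Kharitenko and Scherer [12]. For a stable linear system with one input and one output, they showed that failure of the O'Shea–Zames–Falb test gives arbitrarily large $\ell^2$ gain in high dimension. In dimension one the test is not necessary [13]. For time-varying perturbations of stable systems, the corresponding results are in [14, 15]. In our problem the linear part has the eigenvalue $1$, several mappings may each be evaluated several times, and the counterexample must be an exact orbit of mappings with a common fixed point.

We borrow several techniques: Gram matrix duality with Kirszbraun extension [9], the homotopy argument of [16], the subsequence argument of Maingé [17], and the small rotations used in the theory of algebraic stability [18, 19]. Robust cycles for the heavy-ball method were constructed in [20].

We use the following notation.

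1. The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence.
2. We write $\mathbf 1z=(z,\dots,z)$. The letters $c$ and $K$ denote positive constants that may change from line to line.
3. A real quadratic form is evaluated on vectors of $H$ by replacing products with inner products. This preserves positive definiteness.

## 2. Preliminaries

**Definition 1.** Algorithm (1.6) *converges* for a family $\{T_i\}$ if the following hold for all $X_0$ and all $f,G,\mu,\gamma,d$ as above.

(a) If $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $X_n\to\mathbf 1x^*$.

(b) If $\alpha_n\equiv0$, then $\sum\|g_n\|^2<\infty$ and $X_n\rightharpoonup\mathbf 1z$ for some $z\in F$.

**Definition 2.** An *attracting cycle* is a periodic solution of $X^*_{n+1}=W_nX_n^*$, possibly of period one, whose residuals $g_n$ are not all zero and which has the following property. For any $f,G,d$, all sufficiently small $\mu,\gamma$, all $X_0$ near $X_0^*$, and every sequence $\alpha_n\to0$ in $[0,1]$, we have $X_n-X_n^*\to0$.

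The residuals depend continuously on the state and vanish at $\mathbf 1x^*$. Hence these runs do not converge to $\mathbf 1x^*$.

**Lemma 2.1** (see [21]). Put $\kappa=(1-k)/2$ and $B=I-T$. Then (1.1) is equivalent to
$$\langle Bx-By,x-y\rangle\ge\kappa\|Bx-By\|^2, \tag{2.1}$$
and to nonexpansiveness of $I-2\kappa B$. Consequently:

(i) $F(T)$ is closed and convex, and $x_n\rightharpoonup x$, $Bx_n\to0$ imply $Bx=0$.

(ii) By Kirszbraun's theorem, a mapping satisfying (2.1) on a subset of $H$ extends to one satisfying (2.1) on $H$.

Put $\bar x=\pi^{\mathsf T}X$, $\xi=X-\mathbf 1\bar x$, $V_0=V-\mathbf 1\pi^{\mathsf T}$ and $E_0=E-\mathbf 1b^{\mathsf T}$. The spectral radius of $V_0$ is less than one. The linear equations in (1.5) become
$$\bar x^+=\bar x-v,\qquad \xi^+=V_0\xi-E_0g,\qquad y_j=\bar x+\chi_j, \tag{2.2}$$
where $v=\sum_jb_jg_j$ and $\chi=C\xi-Ag$. Expanding the square gives, for every $z\in H$,
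$$\|\bar x^+-z\|^2=\|\bar x-z\|^2-2\sum_jb_j\sigma_j-Q(\xi,g), \tag{2.3}$$
where
$$\sigma_j=\langle g_j,y_j-z\rangle-\kappa\|g_j\|^2,\qquad Q(\xi,g)=2\sum_jb_j\big(\kappa\|g_j\|^2-\langle g_j,\chi_j\rangle\big)-\|v\|^2.$$
If $g$ comes from the mappings and $z\in F$, then $\sigma_j\ge0$.

When all $I-T_i=\delta I$, the rule is the matrix $V_\delta=V-\delta E(I+\delta A)^{-1}C$. The simple eigenvalue $1$ of $V$ moves to $1-\delta\sum_jb_j+O(\delta^2)$. We fix $\delta\in(0,1/\kappa]$ so small that $V_\delta$ has spectral radius less than one.

Now treat the residuals as free variables. A *window* of length $L$ is a tuple $Z=(\xi_0,g_0,\dots,g_{L-1})$ with $\pi^{\mathsf T}\xi_0=0$. By (2.2), it determines $\xi_1$ and all differences of the points $y_{n,j}$. For $\iota(j)=\iota(l)$ and $0\le h<L$, define the quadratic form
$$D_{jl}(h)=\langle g_{h,l}-g_{0,j},\,y_{h,l}-y_{0,j}\rangle-\kappa\|g_{h,l}-g_{0,j}\|^2.$$
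Put $Z^-=(\xi_0,g_0,\dots,g_{L-2})$ and $Z^+=(\xi_1,g_1,\dots,g_{L-1})$.

**Definition 3.** A *certificate of depth $L$* consists of a quadratic form $S$ and numbers $\lambda_{jlh}\ge0$ such that
$$Q(\xi_0,g_0)+S(Z^-)-S(Z^+)-\sum\lambda_{jlh}D_{jl}(h) \tag{2.4}$$
is positive definite in $Z$. Let $k_c$ be the supremum of the $k<1$ that have a certificate of depth one. Let $k_s$ be the supremum of those that have a certificate of some depth.

Decreasing $k$ adds a nonnegative form to (2.4), and positive definiteness is an open condition. So the two sets of values of $k$ are $(-\infty,k_c)$ and $(-\infty,k_s)$.

**Definition 4.** A sequence $g_n=(g_{n,1},\dots,g_{n,s})$, $n\in\mathbb Z$, is *stationary* if $g_{n,j}=U^ng_{0,j}$ for an orthogonal operator $U$ on a Hilbert space. We complete it by $\xi_n=-\sum_{t\ge1}V_0^{t-1}E_0g_{n-t}$. Its *covariances* are $R_{jl}(h)=\langle g_{0,j},g_{h,l}\rangle$.

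For a stationary sequence, $Q=Q(\xi_0,g_0)$ and each $D_{jl}(h)$ are linear in the covariances, with exponentially decreasing coefficients. They are therefore continuous under bounded pointwise convergence of covariances. They are also additive over orthogonal $U$-invariant decompositions.

**Lemma 2.2.** There is no certificate of depth $L$ if and only if some nonzero stationary sequence satisfies $Q\le0$ and all inequalities $D_{jl}(h)\ge0$ with $h<L$. The sequence can be taken in a Euclidean space.

*Proof.* Such a sequence makes (2.4) nonpositive. Conversely, separate the convex set of forms (2.4) from the open cone of positive definite forms. This gives a nonzero positive semidefinite matrix, which we write as the Gram matrix of a vector-valued window $Z$. Every form (2.4) is nonpositive at $Z$.

It follows that $Q\le0$, that $D_{jl}(h)\ge0$, and that $Z^-$ and $Z^+$ have the same Gram matrix. Choose an orthogonal $U$ taking $Z^-$ to $Z^+$, and put $(\xi_n,g_n)=U^n(\xi_0,g_0)$. This extends $Z$ and satisfies the recursion for $\xi$. Since it is bounded, $\xi_n$ is given by the series in Definition 4. In particular, $g_0\ne0$. □

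If $L=1$ and $\|g_0\|=1$, these inequalities give $\kappa\sum_jb_j\|g_{0,j}\|^2\le K$, and $\kappa\|g_{0,j}-g_{0,l}\|^2\le K$ for $\iota(j)=\iota(l)$. Here $K$ is independent of $\kappa$. By (R2), this is impossible for large $\kappa$. Hence $-\infty<k_c\le k_s\le1$.

**Lemma 2.3.** Each of the following operations turns a stationary sequence into a stationary sequence and preserves every identity $g_{0,j}=0$.

(i) *Damping.* Given integers $\tau_j$ and $q\in(0,1)$, replace $R_{jl}(h)$ by $q^{|h+\tau_l-\tau_j|}R_{jl}(h)$. This preserves every identity $g_{h,l}=g_{0,j}$ with $h+\tau_l=\tau_j$.

(ii) *Closing.* If the covariances are summable, replace them by
$$R^M_{jl}(h)=\sum_{t\in\mathbb Z}R_{jl}(h+tM)-\frac1M\sum_{t\in\mathbb Z}R_{jl}(t). \tag{2.5}$$
The new sequence is $M$-periodic and has sum zero over a period. Every identity $g_{h,l}=g_{0,j}$ is preserved.

As $q\to1$, respectively $M\to\infty$, the new covariances converge boundedly and pointwise to the old ones.

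*Proof.* For (i), use $g_{n,j}\otimes o_{n+\tau_j}$, where $\langle o_n,o_t\rangle=q^{|n-t|}$. For (ii), the matrix $\widehat R(\zeta)=\sum_hR(h)\zeta^{-h}$ is positive semidefinite when $|\zeta|=1$, and
$$R^M(h)=\frac1M\sum_{\zeta^M=1,\ \zeta\ne1}\widehat R(\zeta)\zeta^h.$$
This is the covariance of an $M$-periodic sequence with sum zero. The covariance of $g_{n+h,l}-g_{n,j}$ is also transformed by (2.5), so it remains zero if it was zero. □

**Lemma 2.4.** Assume that every $T_i$ is evaluated during any $p$ consecutive steps. Assume that, for each run of (1.6) and each $z\in F$, there are numbers $J_n$ and $e_n\ge\|(\xi_n,g_n)\|$ with
$$J_n\ge c\|X_n-\mathbf 1z\|^2,\qquad \big|J_n-\|\bar x_n-z\|^2\big|\le Ke_n^2, \tag{2.6}$$
$$J_{n+1}\le J_n-ce_n^2+2\theta\langle u_n,\bar x_n-z\rangle+K\|u_n\|^2. \tag{2.7}$$
Then the algorithm converges.

*Proof.* Suppose first that $\alpha_n\equiv0$. Then $\sum e_n^2<\infty$, and $\|\bar x_n-z\|$ converges for every $z\in F$. By (2.2), $\bar x_{n+1}-\bar x_n\to0$ and $y_{n,j}-\bar x_n\to0$. Hence $\bar x_n-T_i\bar x_n\to0$ for each $i$. Lemma 2.1 and Opial's lemma [21] give (b).

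For (a), take $z=x^*$. Put $\Phi=\mu G-\gamma f$ and $\eta_0=\mu\eta-\gamma\beta_0$. The operator $\Phi$ is Lipschitzian and $\eta_0$-strongly monotone, and $u_n=-\alpha_n(\Phi\bar x_n+O(e_n))$. With $\rho_n=\|\bar x_n-z\|$, we have
$$\langle u_n,\bar x_n-z\rangle\le\alpha_n\big(-\eta_0\rho_n^2-\langle\Phi z,\bar x_n-z\rangle+Ke_n\rho_n\big),\qquad \|u_n\|^2\le K\alpha_n^2(1+\rho_n^2+e_n^2).$$
Insert these bounds in (2.7), and use Young's inequality and (2.6). For large $n$,
$$J_{n+1}\le(1-\theta\eta_0\alpha_n)J_n-ce_n^2+\alpha_n\delta_n,\qquad \delta_n=-2\theta\langle\Phi z,\bar x_n-z\rangle+K\alpha_n.$$
Since $\delta_n\le K(1+\sqrt{J_n})$, the sequence $J_n$ is bounded.

On the block $tp\le n<(t+1)p$, put $a_t=\sum\alpha_n$, $\Sigma_t=\sum e_n^2$ and $\Delta_t=\max_n\max(\delta_n,0)$. For large $t$,
$$J_{(t+1)p}\le(1-\tfrac12\theta\eta_0a_t)J_{tp}-c\Sigma_t+a_t\Delta_t.$$
Fix $\varepsilon>0$. We claim that $a_t\Delta_t-c\Sigma_t\le\varepsilon a_t$ eventually. Otherwise $\Delta_t>\varepsilon$ and $\Sigma_t\to0$ along a subsequence. The points $\bar x_n,y_{n,j}$ in each of these blocks then have diameter tending to zero, and their weak cluster points lie in $F$. By (1.2), $\Delta_t\to0$ along the subsequence, a contradiction.

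Since $\sum a_t=\infty$, we get $\limsup_tJ_{tp}\le2\varepsilon/(\theta\eta_0)$. As $J_{n+1}\le J_n+K\alpha_n$ for large $n$, it follows that $J_n\to0$. □

**Definition 5.** A *loop* is an $M$-periodic solution $(X_n,g_n)$ of the linear equations (2.2) in a Euclidean space. Each index $(n,j)$ is labelled by the number of the mapping evaluated there, and the labels are assumed $M$-periodic. A *pair* consists of two indices with the same label. For a pair, $\Delta y$ and $\Delta g$ denote the differences of its points and of its residuals. The pair is *strict* if $\langle\Delta g,\Delta y\rangle>\kappa\|\Delta g\|^2$.

By (2.3), the sum over a period
$$\Sigma=\sum_{n,j}b_j\sigma_{n,j}=-\tfrac12\sum_nQ(\xi_n,g_n)$$
does not depend on $z$. The loop is *good* if $g\not\equiv0$ and the following hold.

(a) Every pair is strict or has $\Delta g=0$.

(b) Either $\Sigma>0$, or $g_{n,j}=0$ whenever $b_j>0$.

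Every $M$-periodic sequence $g$ with $\sum_{n,j}b_jg_{n,j}=0$ belongs to a loop. This loop is unique up to translation and can be chosen to depend linearly on $g$.

The definition of a good loop does not mention a common fixed point. The next lemma supplies one.

**Lemma 2.5.** If a good loop exists, then some family of $k$-strict pseudo-contractions on a Euclidean space, with $F\ne\emptyset$, has an attracting cycle.

*Proof.* **Step 1.** After an arbitrarily small perturbation, a good loop has these two properties:

- every pair is strict or has $\Delta g=\Delta y=0$;
- either $\Sigma>0$, or there is a point $z$ with $(y_{n,j},g_{n,j})=(z,0)$ whenever $b_j>0$.

Let $\bar y$ be the mean of the $y_{n,j}$ with weights $b_j$. Replace $g_{n,j}$ by $g_{n,j}+\varepsilon(y_{n,j}-\bar y)$, where $\varepsilon>0$ is small. The weighted sum of the residuals is still zero, so we obtain a loop whose points have moved by $O(\varepsilon)$. Strict inequalities persist.

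A pair with $\Delta g=0$ and $\Delta y\ne0$ becomes strict, with margin $\varepsilon\|\Delta y\|^2+O(\varepsilon^2)$. A pair with $\Delta g=\Delta y=0$ still has $\Delta g=0$. If the residuals of positive weight were all zero, the new value of $\Sigma$ is
$$\varepsilon\sum_{n,j}b_j\|y_{n,j}-\bar y\|^2+O(\varepsilon^2).$$
This is positive unless the corresponding points all equal $\bar y$, in which case those residuals remain zero.

Thus the new loop is good. If either of the two properties failed, the number of strict inequalities has increased. Finitely many repetitions prove the claim.

**Step 2.** We may assume that there is a point $z$ with the following property. For each label, the data $(y_{n,j},g_{n,j})$, together with $(z,0)$, form the graph of a function satisfying (2.1) strictly at distinct points.

In the second case of Step 1, this follows from (R2). So suppose that $\Sigma>0$. Compute the $\sigma_{n,j}$ with $z=0$, and put
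$$\bar\sigma=\frac{\Sigma}{M\sum_jb_j}>0,\qquad t_{n,j}=\bar\sigma-\sigma_{n,j}.$$
Since $\sum b_jt_{n,j}=0$, there is a scalar loop $(Y_n,t_n)$. Add one coordinate, and for large $R$ consider the loop
$$\widehat X_n=(X_n,\ R\mathbf 1+Y_n/R),\qquad \widehat g_n=(g_n,\ t_n/R).$$
Then $\widehat\sigma_{n,j}=\sigma_{n,j}+t_{n,j}+O(R^{-2})>0$. Strict pairs remain strict. In every other pair, the two values of $t$ agree, so $\Delta\widehat g=0$. The new loop is good. Apply Step 1 again, keeping all $\widehat\sigma_{n,j}$ positive. Now $z=0$ has the required property.

**Step 3.** For each datum $(y,g)$ with label $i$, including $(z,0)$, define
$$B_iy'=g+\delta(y'-y)$$
on a small ball around $y$. Inequality (2.1) holds within each ball because $\delta\le1/\kappa$. It holds between balls by strictness. Extend $B_i$ by Lemma 2.1, and put $T_i=I-B_i$.

Then $z\in F$, and the loop is an orbit $X_n^*$. For $X$ near $X_n^*$,
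$$W_nX-X_{n+1}^*=V_\delta(X-X_n^*).$$
In a suitable norm, $V_\delta$ is a contraction. Near the orbit, $\|u_n\|\le K(\mu+\gamma)\alpha_n$. So, for small $\mu$ and $\gamma$, a run starting near the orbit remains near it, and $X_n-X_n^*\to0$. □

## 3. Synchronal algorithm

**Theorem 3.1.** *Let the rule (1.5) satisfy (R1) and (R2), and consider the synchronal algorithm.*

*(i) If $k<k_s$, it converges for every family of $N=m$ $k$-strict pseudo-contractions with $F\neq\emptyset$, in every real Hilbert space.*

*(ii) If $k_s<k<1$, it has an attracting cycle for some such family in a Euclidean space.*

*Proof.* Steps 1 and 2 prove (i). Steps 3 to 6 construct a good loop, which proves (ii) by Lemma 2.5.

**Step 1.** A certificate gives a coercive Lyapunov function.

Fix a certificate and a point $z\in F$. Let $Z(X)$ be the window of the orbit $X,WX,\dots,W^{L-1}X$. It is a Lipschitz function of $X$ and vanishes at $\mathbf 1z$. Put
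$$J(X)=\|\bar x-z\|^2+S(Z^-(X)).$$
Along an orbit, $D_{jl}(h)\ge0$ and $Z^-(WX)=Z^+(X)$. Hence (2.3) and (2.4) give
$$J(WX)\le J(X)-c\|Z(X)\|^2. \tag{3.1}$$

The form $S$ may be indefinite, so we must show that $J\ge0$. For $0\le\tau\le1$, replace $B_i=I-T_i$ by
$$B_i^\tau=\tau B_i+(1-\tau)\delta(\,\cdot-z).$$
These mappings satisfy (2.1) and vanish at $z$. So (3.1) holds for the corresponding $J^\tau,W^\tau,Z^\tau$. Induction over the evaluations gives
$$|J^\tau(X)-J^{\tau'}(X)|\le K|\tau-\tau'|\,\|X-\mathbf 1z\|^2.$$
For $\tau<1$ we have $\|B_i^\tau y\|\ge(1-\tau)\delta\|y-z\|$, and therefore $\|Z^\tau(X)\|\ge c_\tau\|X-\mathbf 1z\|$ with $c_\tau>0$. If $J^\tau\ge0$ everywhere, (3.1) improves this to $J^\tau(X)\ge c\,c_\tau^2\|X-\mathbf 1z\|^2$.

The set of $\tau\in[0,1)$ with $J^\tau\ge0$ is thus both open and closed. It contains $0$, because for $\tau=0$ all orbits tend to $\mathbf 1z$ and $J^0$ decreases along them. Letting $\tau\to1$ gives $J\ge0$.

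Now (3.1) gives $J(X)\ge c\|Z(X)\|^2$. Since also $\|\bar x-z\|^2\le J(X)+K\|Z(X)\|^2$, we conclude that $J(X)\ge c\|X-\mathbf 1z\|^2$.

**Step 2.** Assertion (i) holds.

For a run of (1.6), put $J_n=J(X_n)$ and $e_n=\|Z(X_n)\|$. Step 1 gives (2.6). Since $Z$ is Lipschitzian and $\|Z^-(WX_n)\|\le Ke_n$,
$$J(X_{n+1})-J(WX_n)\le2\theta\langle u_n,\bar x_n-z\rangle+K\|u_n\|(e_n+\|u_n\|).$$
Together with (3.1) and Young's inequality, this gives (2.7). Lemma 2.4 applies with $p=1$.

**Step 3.** Let $k>k_s$. There are $\varepsilon>0$ and a nonzero stationary sequence such that
$$D_{jl}(h)\ge\varepsilon\|g_{h,l}-g_{0,j}\|^2\quad(\iota(j)=\iota(l),\ h\ge0),\qquad Q\le-2\varepsilon\sum_jb_j\|g_{0,j}\|^2. \tag{3.2}$$

Choose $\varepsilon$ with $k-2\varepsilon>k_s$. For each $L$, apply Lemma 2.2 at $k-2\varepsilon$, and normalize the resulting sequence by $\|g_0\|=1$. Its covariances are bounded by one. A subsequence converges pointwise to the covariances of a stationary sequence with $\|g_0\|=1$. Passing to the limit gives (3.2).

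**Step 4.** Let $\bar v$ be the projection of $v_0$ onto $\ker(U-I)$. Either a good loop exists, or we may assume that $\bar v=0$.

Suppose that $\bar v\ne0$. Put $e=\bar v/\|\bar v\|$ and $t_j=\langle g_{0,j},e\rangle$. By (2.2) and the mean ergodic theorem,
$$\lim_{h\to\infty}D_{jl}(h)/h=(t_j-t_l)\|\bar v\|.$$
Using (3.2) for both orders of $j,l$, we see that $t_j$ depends only on $\iota(j)$.

Split $g_{n,j}$ into the constant sequence $t_je$ and an orthogonal remainder. The constant sequence contributes nothing to $D_{jl}(h)$. Denote its value of $Q$ by $Q_t$. Since $b^{\mathsf T}t\ne0$, (3.2) gives $Q<0$. If $Q_t\ge0$, the remainder is therefore nonzero, satisfies (3.2), and has $\bar v=0$.

Suppose that $Q_t<0$. Take $H=\mathbb C$, and let $B_i$ be multiplication by $\rho_i\in\mathbb C$. For $\rho=(\rho_i)$ in a small polydisc around $0$, the matrix $W$ has a simple eigenvalue $\zeta(\rho)$ near $1$. It is holomorphic in $\rho$, as is its eigenvector normalized by $\bar x=1$. We have
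$$y_j=1+O(|\rho|),\qquad \zeta(\rho)=1-\sum_jb_j\rho_{\iota(j)}+O(|\rho|^2).$$
Let $\Omega$ be the open convex part of the polydisc where $\operatorname{Re}\rho_i>\kappa|\rho_i|^2$ for all $i$. If the $\rho_i$ are equal, small and positive, then $|\zeta|<1$.

For small real $\omega$, the point
$$\rho_{\iota(j)}=\frac{\mathrm i\omega t_j}{1+\mathrm i\kappa\omega t_j}$$
lies in $\overline\Omega$. It gives $\sigma_j=0$ for $z=0$, and $g=\mathrm i\omega t+O(\omega^2)$. Since $\xi=-(\zeta I-V_0)^{-1}E_0g$, identity (2.3) yields
$$|\zeta|^2=1-\omega^2Q_t+O(\omega^3)>1\qquad(\omega\neq0).$$
By the open mapping theorem, $\zeta(\Omega)$ is open and connected. It has points on both sides of the unit circle, so it contains a root of unity. The orbit of the corresponding eigenvector is a loop. It is good by the strict inequalities defining $\Omega$.

**Step 5.** Assume that $\bar v=0$. We damp the nonperiodic part of the sequence while keeping the inequalities at all lags.

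Let $\Pi$ be the set of $j$ for which $n\mapsto g_{n,j}$ is periodic. Let $p$ be a common period, with $p=1$ if $\Pi$ is empty. Write $g=g'+g''$, where $g'$ is the projection onto $\ker(U^p-I)$. Then $g''_{0,j}=0$ exactly when $j\in\Pi$. Write $D=D'+D''$ for the corresponding decomposition. Since $\bar v=0$, the sequence $g'$ belongs to a loop of period $p$. Thus $D'_{jl}$ is $p$-periodic, and $D'_{jl}(h)=D'_{lj}(-h\bmod p)$.

Call $j,l\notin\Pi$ equivalent if $g_{0,j}=U^hg_{0,l}$ for some $h\in\mathbb Z$. Choose a representative $j_0$ of each class, and define $\tau_j$ by $g_{0,j}=U^{\tau_j}g_{0,j_0}$. Put $\tau_j=0$ for $j\in\Pi$. Since the representatives are not periodic,
$$g_{h,l}=g_{0,j}\quad\Longrightarrow\quad j,l\in\Pi\ \text{ or }\ h+\tau_l=\tau_j. \tag{3.3}$$

Damp $g''$ with these integers and with $q=1-\nu$. Call the result $\widetilde g''$, and put $\widetilde g=g'\oplus\widetilde g''$. By (3.3), every identity $g_{h,l}=g_{0,j}$ is preserved. If $j,l\in\Pi$, then $\widetilde D_{jl}=D_{jl}$.

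Now fix $j,l$ with $\iota(j)=\iota(l)$, not both in $\Pi$. We claim that for every sufficiently small $\nu>0$ there is $c_1>0$ such that
$$\widetilde D_{jl}(h)\ge c_1\quad\text{for all }h\ge0\text{ with }g_{h,l}\ne g_{0,j}. \tag{3.4}$$

For any stationary sequence, (2.2) gives
$$D_{jl}(h)=a+\varphi(h)+\sum_{t=0}^{h-1}\psi(t), \tag{3.5}$$
where
$$\begin{aligned}
a&=\langle g_{0,j},\chi_{0,j}\rangle+\langle g_{0,l},\chi_{0,l}\rangle-\kappa\|g_{0,j}\|^2-\kappa\|g_{0,l}\|^2,\\
\varphi(h)&=2\kappa\langle g_{0,j},g_{h,l}\rangle-\langle g_{0,j},\chi_{h,l}\rangle-\langle\chi_{0,j},g_{h,l}\rangle,\\
\psi(t)&=\langle g_{0,j},v_t\rangle-\langle v_0,g_{t+1,l}\rangle.
\end{aligned}$$
From now on, $a,\varphi,\psi$ refer to $g''$, and $\widetilde a,\widetilde\varphi,\widetilde\psi$ refer to $\widetilde g''$.

Call a bounded real sequence *null* if its Cesàro mean on each residue class modulo $p$ is zero. The mean ergodic theorem for $U^p$ shows that the covariances of $g''$ are null. Hence $\varphi$, $\psi$ and $D''_{jl}(t+1)-D''_{jl}(t)$ are null.

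If $\omega(t)$ is null and $\varepsilon'>0$, then $|\sum_{t<h}\omega(t)|\le\varepsilon'h+K$. Summation by parts gives
$$\Big|\sum_{t<h}\nu q^t\omega(t)\Big|\le\varepsilon'(1-q^h)+K\nu, \tag{3.6}$$
where $K$ depends on $\omega$ and $\varepsilon'$, but not on $h$ or $\nu$.

The coefficients expressing $\chi$ through $g$ decrease exponentially, and $|q^{|h+t|}-q^h|\le\nu|t|$. Therefore, uniformly in $h\ge0$,
$$\widetilde a=a+O(\nu),\qquad \widetilde\varphi(h)=q^h\varphi(h)+O(\nu).$$
The function $\psi(t)$ is a finite linear combination of covariances. Apart from a fixed finite set of $t\geq0$, damping multiplies each term by $q^{t+1+n}$ for a fixed integer $n$. Since $q^n=1-n\nu+O(\nu^2)$,
$$\widetilde\psi(t)=q^{t+1}\psi(t)+\nu q^t\psi_1(t)+O(\nu^2q^t),$$
where $\psi_1$ is null and independent of $\nu$. At the exceptional values of $t$, the error is $O(\nu)$.

Summation by parts in (3.5) gives
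$$a+\sum_{t<h}q^{t+1}\psi(t)=q^h\big(D''_{jl}(h)-\varphi(h)\big)+\sum_{t<h}\nu q^t\big(D''_{jl}(t)-\varphi(t)\big).$$
Combining these formulas and adding $D'_{jl}(h)$, we obtain, uniformly in $h$,
$$\widetilde D_{jl}(h)=q^hD_{jl}(h)+\sum_{t<h}\nu q^t\big(D'_{jl}(h)+D''_{jl}(t)-\varphi(t)+\psi_1(t)\big)+O(\nu). \tag{3.7}$$

Fix the residue of $h$ modulo $p$, and let $t^+$ be the least integer $\ge t$ with that residue. By (3.2),
$$\begin{aligned}
D'_{jl}(h)+D''_{jl}(t)&=D_{jl}(t^+)+D''_{jl}(t)-D''_{jl}(t^+)\\
&\ge\varepsilon\|g''_{t^+,l}-g''_{0,j}\|^2+D''_{jl}(t)-D''_{jl}(t^+)\\
&=2c_0+\omega(t).
\end{aligned}$$
Here $\omega$ is null, and $2c_0=\varepsilon(\|g''_{0,j}\|^2+\|g''_{0,l}\|^2)>0$. Apply (3.6) with $\varepsilon'=c_0$ to each of the $p$ residues. Then (3.7) gives
$$\widetilde D_{jl}(h)\ge q^hD_{jl}(h)+c_0(1-q^h)-K\nu. \tag{3.8}$$

Choose $h_0$ with $c_0h_0\ge4K$. For small $\nu$ and all $h\ge h_0$, we have $1-q^h\ge\nu h_0/2$, so $\widetilde D_{jl}(h)\ge K\nu$. For each of the finitely many $h<h_0$, the right side of (3.8) tends to $D_{jl}(h)$ as $\nu\to0$. This limit is positive unless $g_{h,l}=g_{0,j}$. Thus (3.4) holds.

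Fix $\nu$ that works for all $j,l$. If $Q<0$, take it small enough that $\widetilde Q<0$. Otherwise (3.2) says that the residuals of positive weight vanish, and damping preserves this.

**Step 6.** We close the damped sequence into a good loop.

Let $M$ be a large multiple of $p$. Apply the closing operation to $\widetilde g''$, and take the orthogonal sum with $g'$. The resulting sequence $g^M$ is $M$-periodic, and its weighted sum over a period is zero. It therefore belongs to a loop.

For large $M$, Lemma 2.3 shows that this loop is nonzero and satisfies Definition 5(b). Pairs with $j,l\in\Pi$ keep their values of $D$, and every identity $g_{h,l}=g_{0,j}$ persists. It remains to show that all other pairs are strict. By stationarity, and by exchanging the two indices, it is enough to consider $0\le h\le M/2$.

The sequences $\widetilde\varphi$ and $\widetilde\psi$ are summable on $\mathbb Z$. Hence (2.5) and (3.5) give
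$$D^M_{jl}(h)=\widetilde D_{jl}(h)-\frac hM\sum_{t\in\mathbb Z}\widetilde\psi(t)+o(1), \tag{3.9}$$
uniformly for $0\le h\le M/2$. The middle term need not be small, so we identify it. Put
$$\Lambda_{jl}=\lim_{h\to\infty}\widetilde D''_{jl}(h)=\widetilde a+\sum_{t\ge0}\widetilde\psi(t).$$
Exchanging $j$ and $l$ leaves $\widetilde a$ unchanged and replaces $\widetilde\psi(t)$ by $-\widetilde\psi(-t-1)$. Therefore
$$\sum_{t\in\mathbb Z}\widetilde\psi(t)=\Lambda_{jl}-\Lambda_{lj}.$$

In (3.4), let the lag tend to infinity along each residue class, for both orders of $j,l$. The symmetry of $D'$ gives
$$D'_{jl}(h)+\Lambda_{jl}\ge c_1,\qquad D'_{jl}(h)+\Lambda_{lj}\ge c_1\qquad\text{for every }h.$$
Choose $h_1$ such that $|\widetilde D''_{jl}(h)-\Lambda_{jl}|\le c_1/2$ for $h\ge h_1$. For $h_1\le h\le M/2$, formula (3.9) yields
$$D^M_{jl}(h)\ge D'_{jl}(h)+\Big(1-\frac hM\Big)\Lambda_{jl}+\frac hM\Lambda_{lj}-\frac{c_1}2+o(1)\ge\frac{c_1}2+o(1).$$
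For $h<h_1$, we have $D^M_{jl}(h)\to\widetilde D_{jl}(h)$, and (3.4) applies. So the loop is good for large $M$. □

## 4. Cyclic algorithm

When the number of mappings is unrestricted, certificates of depth one are enough.

**Theorem 4.1.** *Let the rule (1.5) satisfy (R1) and (R2), and consider the cyclic algorithm.*

*(i) If $k<k_c$, it converges for every finite family of $k$-strict pseudo-contractions with $F\ne\emptyset$, in every real Hilbert space. When $\alpha_n\equiv0$,*
$$\sum_{n\ge0}\|g_n\|^2\le K\|X_0-\mathbf 1z\|^2,\qquad z\in F, \tag{4.1}$$
*where $K$ depends only on the rule and on $k$.*

*(ii) If $k_c<k<1$, then for every sufficiently large multiple $N$ of $m$, it has an attracting cycle for some family of $N$ such mappings, with $F\neq\emptyset$, in a Euclidean space.*

*Proof.* **Step 1.** Assertion (i) holds.

Take a certificate of depth one. Setting $g=0$ in (2.4) gives $S(\xi)-S(V_0\xi)\ge c\|\xi\|^2$. Summing along the powers of $V_0$ shows that $S$ is positive definite.

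Put $J(X)=\|\bar x-z\|^2+S(\xi)$. The certificate compares only evaluations made in the same step. Thus, whichever mappings are used in step $n$,
$$J(W_nX_n)\le J(X_n)-c\|(\xi_n,g_n)\|^2.$$
This proves (4.1). Expanding the quadratic function $J$ at $W_nX_n+du_n$ gives (2.7) with $e_n=\|(\xi_n,g_n)\|$, and (2.6) is immediate. Lemma 2.4 applies with $p=N$.

**Step 2.** Assertion (ii) holds.

Choose $\varepsilon>0$ with $k-2\varepsilon>k_c$. By Lemma 2.2, some nonzero stationary sequence satisfies (3.2), with the first inequality restricted to $h=0$. Damp the whole sequence, with all $\tau_j=0$ and $q$ near $1$. Then close it with a large period $M$.

By Lemma 2.3, every inequality $D_{jl}(0)>0$ persists, and so does $Q<0$ if it holds. The identities $g_{0,j}=g_{0,l}$ and $g_{0,j}=0$ persist as well. The new sequence is nonzero and belongs to a loop.

Take $N=Mm$. For $0\le n<M$, the index $(n,j)$ has label $mn+\iota(j)$. Every pair therefore lies within one step, and the loop is good. Lemma 2.5 completes the proof. □

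The two theorems reduce convergence in Hilbert space to a finite-dimensional test.

**Corollary 1.** *For a rule satisfying (R1) and (R2), $k_s$ is the supremum of the $k<1$ with the following property: no family of $k$-strict pseudo-contractions on a Euclidean space, with $F\ne\emptyset$, gives $W$ a periodic orbit with a nonzero residual. If the coefficients are rational, then $k_s$ can be computed to any prescribed accuracy, and $k_c$ is algebraic.*

*Proof.* The first assertion follows from Theorem 3.1.

For rational $k$, the existence of a certificate of a given depth is decidable by Tarski's theorem on real closed fields. The existence of a periodic orbit as above, with given period and dimension, is also decidable. Indeed, by Lemma 2.1(ii), it is equivalent to solvability of a finite system of polynomial equations and inequalities. Enumerating the first problems gives lower bounds converging to $k_s$. Enumerating the second gives upper bounds which, together with the bound $1$, converge to $k_s$.

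Finally, $k_c$ is an endpoint of a semialgebraic set defined over $\mathbb Q$. □

When each mapping is evaluated once in a step, the criterion is explicit.

**Corollary 2.** *Assume (R1), (R2) and $s=m$. Put $\mathsf B=\operatorname{diag}(b)$ and $\Gamma(\zeta)=A+C(\zeta I-V_0)^{-1}E_0$. For $k<1$, we have $k<k_c$ if and only if*
$$(1-k)\mathsf B+\mathsf B\Gamma(\zeta)+\Gamma(\zeta)^*\mathsf B-bb^{\mathsf T}\quad\text{is positive definite for all }|\zeta|=1. \tag{4.2}$$
*If also $r=1$ or $s=1$, then $k_s=k_c$.*

*Proof.* At depth one there are no nontrivial pairs. Diagonalize the operator $U$ in Lemma 2.2. A certificate fails to exist exactly when $Q\le0$ for some sequence $g_n=\zeta^ng$, with $|\zeta|=1$ and $0\neq g\in\mathbb C^s$. For this sequence, $Q$ is the Hermitian form (4.2).

If $r=1$, the matrix is real and independent of $\zeta$, so we may take $\zeta=1$. For $\zeta=1$, all $D_{jj}(h)$ vanish. If $s=1$ and $\zeta\ne1$, then (2.2) has a solution $X_n=\zeta^nX$. Taking $z=0$ in (2.3) gives $2b_1\sigma_1=-Q\ge0$. Hence $D_{11}(h)=|\zeta^h-1|^2\sigma_1\ge0$. In each case, Lemma 2.2 excludes certificates of every depth. □

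For $r=1$, (4.2) is the strict form of the contractivity condition of Dahlquist and Jeltsch [19]. Taking $A=0$, we recover the exact range of the algorithms in [5].

**Corollary 3.** *For both algorithms (1.4), with $\beta<1$, the critical constant is $\beta$.*

*Proof.* The matrix $(1-k)\mathsf B-bb^{\mathsf T}$ is positive definite exactly when $\sum_jb_j<1-k$. In both cases, $\sum_jb_j=1-\beta$. □

The two critical constants can differ.

**Corollary 4.** *Let $0<a'<a<1$, and let $W[T]=\big((1-a')I+a'T\big)\big((1-a)I+aT\big)$. Then*
$$k_c=1-a\quad<\quad k_s=1-\frac{a^2+a'^2}{a+a'}.$$

*Proof.* Here $Q=a(2\kappa-a)\|g_1\|^2+a'(2\kappa-a')\|g_2\|^2$. This is positive definite when $2\kappa>a$. When $2\kappa=a$, the constant sequence $(1,0)$ excludes a certificate of depth one. Hence $k_c=1-a$.

Put $2\kappa_0=(a^2+a'^2)/(a+a')$. At $\kappa_0$, the constant sequence $(1,1)$ excludes every certificate. Now let $\kappa_0<\kappa\le a/2$. We have
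$$D_{21}(1)=\frac{a'}2\big(\|g_{0,2}\|^2-\|g_{1,1}\|^2\big)-\Big(\kappa-\frac{a'}2\Big)\|g_{1,1}-g_{0,2}\|^2.$$
For a nonzero stationary sequence, $D_{21}(1)\ge0$ therefore implies $\|g_{0,1}\|\le\|g_{0,2}\|$. Then $Q\ge2(\kappa-\kappa_0)(a+a')\|g_{0,2}\|^2>0$. By Lemma 2.2, a certificate of depth two exists. □

**Remark.** At the critical value, either behaviour can occur, even for $\alpha_n=1/(n+2)$. The synchronal algorithm (1.4) still converges to $x^*$ at $k=\beta$ under the hypotheses of [5, Theorem 3.1].

The cyclic algorithm need not. On $\mathbb C$, let $\beta I+(1-\beta)T_1$ and $\beta I+(1-\beta)T_2$ be multiplication by $\mathrm i$ and $-\mathrm i$. Then $T_1,T_2$ are $\beta$-strict pseudo-contractions and $F=\{0\}$. Take $f\equiv1$, $G=I$ and $\mu=\gamma=1$. The numbers $s_n=(n+1)x_n$ satisfy $s_{2n+2}=s_{2n}+1-\mathrm i$, so $x_{2n}\to(1-\mathrm i)/2\ne0$. Thus the endpoint allowed in condition (4.1d) of [5] must be removed.
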